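# ON THE PRICE OF A FIXED WEIGHT IN LEAST SQUARES ESTIMATION OF FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ known densities may be estimated by fitting it to a kernel density estimate in a weighted $L^2$ distance. The cost of choosing the weight before seeing the sample is determined. For $n\ge k$, with the best nonrandom weight, bandwidth and symmetric unimodal kernel, the squared Hellinger risk for the least favourable components is of order $\sqrt{k/n}$, although the minimax risk is $O(k/n)$. If the weight may depend on an independent pilot estimate of risk $\delta$, $k/n\le\delta\le1$, the worst-case order is the geometric mean of $\delta$ and $k/n$. For two components which are mirror images, the best risk is found up to absolute constants. For two normal components of unit variance, its supremum over the means is of order $n^{-9/16}(\log n)^{-25/32}$.

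*Key words:* mixing probabilities, weighted least squares, kernel density estimate, Hellinger risk, one-step estimator, rate of convergence.

**0. Introduction.** Minimum distance methods have long been used to estimate the proportions in a finite mixture (see [2], [12]). Huang and Pao [7] fitted a mixture of known densities to a kernel density estimate in the $L^2$ distance with a weight $w$, and studied consistency and asymptotic normality for given $w$. They took $w(x)=e^{-x^2}$ in their simulations with normal components, and left the choice of $w$ open. The efficient weight is the reciprocal of the true density, which is unknown. One may therefore ask how much is lost by fixing the weight in advance.

Boes [1] studied minimax unbiased estimation of the proportions under squared error. Hjort [6] gave the limit law of the unsmoothed weighted $L^2$ estimator and considered weights built from preliminary estimates. By the one-step principle of Le Cam [9], a single such correction should be enough at a fixed interior point of the model. However, these results do not give the risk uniformly in the proportions and the components. Recently, Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [4] showed, by a tournament over a covering of the model, that the minimax squared Hellinger risk is $O(k/n)$ for arbitrary components. Compton and Li [3] came within logarithmic factors of this rate with a minimum distance estimator based on square roots of probabilities. To our knowledge, the corresponding risk of weighted least squares has not been determined.

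In this paper it is shown that a suitable fixed weight gives $L^1$ error at most $\sqrt{(k-1)/n}$ in root mean square, for all components. In squared Hellinger distance, however, the best fixed weight loses a square root in the worst case, and smoothing does not repair the loss. More generally, one fit improves a pilot of risk $\delta$ to $\sqrt{\delta k/n}$, and in the worst case no choice of weight, symmetric unimodal kernel and bandwidth does better. For two mirror-image components a formula for the best risk is obtained. It shows that a polynomial loss occurs already in the normal model of [7], when the separation of the means may depend on $n$.

The weight used below minimizes a determinant, an idea taken from the equivalence theorem of Kiefer and Wolfowitz [8] and the change of density of Lewis [10]. The use of characteristic functions to bound the concentration of a sum follows Esseen [5]. Repeated fitting leads to $\log\log$ stages, as in batched bandit problems [11]. Its final rate $k/n$ is that of [4], here reached by convex programs.

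**1. A class of weighted mixing estimators.** Let $f_1,\dots,f_k$, $k\ge2$, be known, linearly independent densities on the line. Write $\langle0,1\rangle^k$ for the simplex of probability vectors $G=(g_1,\dots,g_k)$, and $f_G=\sum g_if_i$. Let $X_1,\dots,X_n$ be a sample from $f_{G_0}$. The loss is
$$H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2\le\int|f-f'|\le2 .$$
The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Let $K$ be a symmetric density which is nonincreasing on $[0,\infty)$, and put $K_h(x)=K(x/h)/h$. For $h>0$ let $\hat F_n$ have density $n^{-1}\sum K_h(x-X_i)$, and for $h=0$ let it be the empirical distribution. For a positive weight $w$, define
$$S_n(G)=\int f_G^2\,w\,dx-2\int f_G\,w\,d\hat F_n. \tag{1.1}$$
We consider all triples $(K,h,w)$ for which these integrals are finite with probability one. Then $S_n$ is a strictly convex quadratic, and it has a unique minimizer $\hat G_n$ in $\langle0,1\rangle^k$. For $h>0$, (1.1) is the criterion of [7] with the term free of $G$ omitted. The best risk with a fixed weight is
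$$R_n=\inf_{K,h,w}\ \sup_{G_0}\ E\,H^2(f_{\hat G_n},f_{G_0}). \tag{1.2}$$
The triple is nonrandom, but it may depend on $n$ and on the components.

In [7] the bandwidth is positive and the weight is integrable. These restrictions do not change $R_n$. Indeed, replace $w$ by $\min(w,Me^{-x^2})$ with $M$ large, and then replace $h=0$ by a small positive bandwidth. As $h\to0$ and then $M\to\infty$, the coefficients of (1.1), and hence $\hat G_n$, converge for almost every sample. Since $f_{G_0}\le\sum f_i$ and the loss is bounded, the risk converges uniformly in $G_0$.

We now construct a weight. Put $m=k-1$ and $u=(f_1-f_k,\dots,f_m-f_k)^T$. Integrals containing $1/f_G$ are taken over the set where $\sum f_i>0$. Let
$$I(G)=\int\frac{uu^T}{f_G},\qquad D(G)=\det I(G),$$
with $D(G)=\infty$ if the integral diverges. The function $D$ is finite when all $g_i>0$. It is lower semicontinuous, being the increasing limit as $\varepsilon\downarrow0$ of the continuous functions obtained on replacing $f_G$ by $f_G+\varepsilon\sum f_i$. It is strictly convex where finite, by Andréief's identity
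$$D(G)=\frac1{m!}\int\frac{\det[u(x_1),\dots,u(x_m)]^2}{f_G(x_1)\cdots f_G(x_m)}\,dx_1\cdots dx_m .$$

Given a pilot $G'\in\langle0,1\rangle^k$ and $\delta>0$, the set
$$B=\{G\in\langle0,1\rangle^k:\ H^2(f_G,f_{G'})\le\delta\}$$
is compact and convex, and it contains a point with positive coordinates. Hence $D$ has a unique minimizer $\pi$ in $B$, which is a Borel function of $G'$. Since $D(\pi)<\infty$, we have $f_\pi>0$ almost everywhere on $\{\sum f_i>0\}$. We take
$$h=0,\qquad w=1/f_\pi, \tag{1.3}$$
with $w=1$ where $f_\pi=0$. If $\delta=2$, then $B$ is the whole simplex and no pilot is needed.

The fit may be repeated. Suppose $r\ge1$ and $n\ge2^rk$. Take disjoint subsamples of sizes $n_t=2^{t-1}\lfloor n/2^r\rfloor$, $t=1,\dots,r$, and put
$$\delta_0=2,\qquad \delta_t=8\sqrt{\delta_{t-1}k/n_t}. \tag{1.4}$$
Let $G^{(0)}$ be arbitrary. Let $G^{(t)}$ minimize (1.1) on the $t$th subsample, using (1.3) with pilot $G^{(t-1)}$ and $\delta=\delta_{t-1}$. Each stage consists of two convex programs in $k$ variables.

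**2. Some finite sample properties of $\hat G_n$.** When $k=2$, write $p=f_1$, $q=f_2$, and define
$$\lambda=\frac12\int\frac{(q-p)^2}{p+q},\qquad \sigma^2=\frac{1-\lambda}{n\lambda},\qquad \Omega(\varepsilon)=\varepsilon^2\int\frac{(q-p)^2}{p+\varepsilon q}, \tag{2.1}$$
with $\Omega(0)=0$. We call $p$ and $q$ *mirror images* if $q(x)=p(x_0-x)$ for some $x_0$. Two translates of a symmetric density are mirror images.

**MAIN THEOREM:** (i) (*Gain from one fit*) *Let $\delta\ge k/n$, and let $G'$ be independent of the sample, with $EH^2(f_{G'},f_{G_0})\le\delta$. Then the estimator given by* (1.3) *satisfies*
$$EH^2(f_{\hat G_n},f_{G_0})\le8\sqrt{\delta k/n}.$$
*The fixed weight obtained with $\delta=2$ satisfies, for all $n$ and $G_0$,*
$$E\Big(\int|f_{\hat G_n}-f_{G_0}|\Big)^2\le\frac{k-1}n .$$
*In particular $R_n\le\sqrt{(k-1)/n}$.*

(ii) (*Sharpness*) *Let $k\ge2$ and $k/n\le\delta\le1$. There are linearly independent densities $f_1,\dots,f_k$ such that $H^2(f_G,f_{G'})\le\delta$ for all $G,G'$, and*
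$$R_n\ge c\sqrt{\delta k/n}.$$

(iii) (*Two components*) *If $p$ and $q$ are mirror images and $n\lambda\ge1$, then*
$$R_n\asymp\frac1n+\Omega(\sigma).$$
*This order is attained by $h=0$, $w=1/(p+q)$.*

(iv) (*Repeated fits*) *For $r\ge1$ and $n\ge2^rk$,*
$$c\,(k/n)^{1-2^{-r}}\le\sup_{f_1,\dots,f_k}\ \sup_{G_0}\ EH^2(f_{G^{(r)}},f_{G_0})\le512\,(k/n)^{1-2^{-r}}.$$
*If $n\ge4k$ and $r=\lceil\log_2\log_2(n/k)\rceil$, the risk is at most $1024\,k/n$.*

For the components in (ii), any constant pilot has risk at most $\delta$, and a triple built from that pilot is nonrandom. Thus no other rule for choosing $(K,h,w)$ from the pilot can improve the order in (i). Taking $\delta=1$ gives
$$\sup_{f_1,\dots,f_k}R_n\asymp\sqrt{k/n}\qquad(n\ge k).$$

**Proof of the Main Theorem.** (i) Condition on $G'$, and put $\kappa=u^TI(\pi)^{-1}u/f_\pi^2$, so that $\int\kappa f_\pi=m$. We first show that for every $G$,
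$$\int\kappa f_G\le m\max\{1,\ H^2(f_G,f_{G'})/\delta\}. \tag{2.2}$$

Let $G\in B$, $0<t<1$ and $\pi_t=(1-t)\pi+tG$. Since $f_{\pi_t}\ge(1-t)f_\pi$, the matrix $I(\pi_t)$ is finite. The inequality of arithmetic and geometric means and the minimality of $D(\pi)$ give
$$\int\frac{\kappa f_\pi^2}{f_{\pi_t}}=\operatorname{tr}\{I(\pi)^{-1}I(\pi_t)\}\ge m\Big\{\frac{D(\pi_t)}{D(\pi)}\Big\}^{1/m}\ge m .$$
On the other hand,
$$m=\int\kappa f_\pi=(1-t)\int\frac{\kappa f_\pi^2}{f_{\pi_t}}+t\int\frac{\kappa f_\pi f_G}{f_{\pi_t}} .$$
The last integral is therefore at most $m$. Letting $t\to0$, Fatou's lemma gives $\int\kappa f_G\le m$.

If $G\notin B$, put $t=\delta/H^2(f_G,f_{G'})$. By convexity of $H^2$, the point $tG+(1-t)G'$ lies in $B$. As $\kappa\ge0$, it follows that $t\int\kappa f_G\le m$. Hence (2.2) holds.

Write $f_G=f_\pi+\gamma^Tu$, and let $\gamma_0$ correspond to $G_0$. Since $\int u=0$, the criterion is, apart from a term free of $\gamma$,
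$$(\gamma-\bar\gamma)^TI(\pi)(\gamma-\bar\gamma),\qquad \bar\gamma=I(\pi)^{-1}\,\frac1n\sum_{i=1}^n\frac{u(X_i)}{f_\pi(X_i)} .$$
Here $E(\bar\gamma\mid G')=\gamma_0$. The estimator is the projection of $\bar\gamma$, in the norm defined by $I(\pi)$, on a convex set containing $\gamma_0$. Consequently $U^2=\int(f_{\hat G_n}-f_{G_0})^2/f_\pi$ satisfies
$$E(U^2\mid G')\le E\{(\bar\gamma-\gamma_0)^TI(\pi)(\bar\gamma-\gamma_0)\mid G'\}\le\frac1n\int\kappa f_{G_0}. \tag{2.3}$$
If $\delta=2$, the right side is at most $m/n$. Also $\int|f_{\hat G_n}-f_{G_0}|\le U$ by the Schwarz inequality. This proves the assertions about the fixed weight.

In general, (2.2) and (2.3) give $EU^2\le2m/n$. For $x,y\ge0$ and $z>0$, put $d=|\sqrt x-\sqrt y|$. Both $d\sqrt x$ and $d^2$ are at most $|x-y|$, so
$$d^2\sqrt z\le d^2\sqrt x+d^2|\sqrt z-\sqrt x|\le|x-y|\,\big(d+|\sqrt z-\sqrt x|\big).$$
Take $x=f_{G_0}$, $y=f_{\hat G_n}$ and $z=f_\pi$, divide by $\sqrt z$, and integrate. With $H=H(f_{\hat G_n},f_{G_0})$ and $V=H(f_\pi,f_{G_0})$, the Schwarz inequality yields $H^2\le UH+UV$. Hence $H^2\le U^2+2UV$.

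Since $V\le\sqrt\delta+H(f_{G'},f_{G_0})$, we have $EV^2\le4\delta$. Therefore
$$EH^2\le\frac{2m}n+4\sqrt{\frac{2\delta m}n}\le8\sqrt{\frac{\delta k}n},$$
which proves (i).

(ii) For $k=2$, take the uniform densities on $[0,1]$ and $[\theta,1+\theta]$ with $\theta=\delta/2$. Any two mixtures are at squared distance at most $2\theta=\delta$. Moreover $\lambda=\theta\ge1/n$ and $\Omega(\varepsilon)=\theta(\varepsilon+\varepsilon^2)$. The assertion then follows from (iii), which is proved below without using (ii).

Let $k\ge3$, and put
$$J=\lfloor k/3\rfloor,\qquad \eta=\delta/2,\qquad \rho=\eta/(2J).$$
Call the intervals $[10l,10l+1]$, $l=1,2,\dots$, *cells*. Choose $J$ disjoint triples of cells. For each pair of cells within a triple, take the uniform density on their union. For each of the remaining $k-3J$ components, take the uniform density on a new cell. Call these $k$ densities $\phi_1,\dots,\phi_k$. They are linearly independent.

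Let $f_0$ be uniform on a union of further cells, so many that $f_0\le\rho$, and set
$$f_i=(1-\eta)f_0+\eta\phi_i .$$
The $f_i$ are linearly independent, and any two mixtures are at $L^1$ distance at most $2\eta=\delta$.

Fix $(K,h,w)$. For a cell $l$ used by the $\phi_i$, put
$$W_l=\int_lw\,dx,\qquad Y_l=W_l^{-1}\int_lw\,d\hat F_n\ge0 .$$
Apart from a term free of $G$, the criterion is $\sum_lW_l(z_l-Y_l)^2$, where $z_l$ is the mass which $f_G$ gives to $l$. From now on $z_l$ refers to the fitted mixture.

In each triple, label the cells $a,b,e$ so that $W_e\le\min(W_a,W_b)$. Let $G_0$ give probability $1/J$ to the component $ab$ of each triple. Then $f_{G_0}$ equals $\rho$ on $a$ and $b$, and it vanishes on $e$.

Suppose that the fitted probability $\hat g_{ab}$ is positive. Moving some of it to the component $eb$ cannot decrease the criterion. Hence $W_a(z_a-Y_a)\le W_e(z_e-Y_e)$, and so $z_a\le Y_a+z_e$. Similarly $z_b\le Y_b+z_e$. Thus
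$$\eta\hat g_{ab}\le2\min(z_a,z_b)\le2\min(Y_a,Y_b)+2z_e .$$
The outer inequality is trivially true also when $\hat g_{ab}=0$. Since $z_a+z_b+z_e=\eta\hat g_{ab}+2z_e$, we obtain
$$z_a+z_b+z_e\le2\min(Y_a,Y_b)+4z_e. \tag{2.4}$$

Let $Z$ be the fitted mass on the set where $f_{G_0}=0$. This set includes the cells of the remaining components, and $H^2(f_{\hat G_n},f_{G_0})\ge Z$. The total fitted mass on the cells of the $\phi_i$ is $\eta=2J\rho$. Summing (2.4) therefore gives
$$EH^2(f_{\hat G_n},f_{G_0})\ge EZ\ge\frac12\sum_{\text{triples}}\{\rho-E\min(Y_a,Y_b)\}. \tag{2.5}$$

It remains to bound $E\min(Y_a,Y_b)$. Let $y_l$ be the fraction of the sample in cell $l$, and note that $Ey_l\le\rho$ for all $l$. Given $y=(y_l)$, the observations are uniform within their cells. Hence $E(Y_a\mid y)=\sum_l\alpha_ly_l$, where
$$\alpha_l=W_a^{-1}\int_aw(t)\int_lK_h(t-x)\,dx\,dt .$$
When $h=0$, we have $\alpha_a=1$ and the other $\alpha_l$ vanish.

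Each cell $l\ne a$ is the end farthest from $a$ of an interval of length 10, and these intervals overlap neither $a$ nor one another. By the monotonicity of $K$,
$$\sum_{l\ne a}\alpha_l\le(1-\alpha_a)/10 .$$

Let $A$ be the event $y_a<y_b$, ties being broken by an independent fair coin. Put $d=E|y_a-y_b|$, so that $d\le2\rho$. By symmetry, $E(y_a1_A)=\rho/2-d/4$. Hence
$$E(Y_a1_A)\le\alpha_a\Big(\frac\rho2-\frac d4\Big)+(1-\alpha_a)\frac\rho{10}\le\frac\rho2-\frac d5 .$$
The same bound holds for $E(Y_b1_{A^c})$. It follows that $E\min(Y_a,Y_b)\le\rho-2d/5$.

Finally, $N=n(y_a-y_b)$ is a sum of $n$ independent symmetric variables with values $0,\pm1$. Its variance is $s=n\eta/J\ge1$, and $EN^4\le s+3s^2\le4s^2$. By Hölder's inequality,
$$E|N|\ge(EN^2)^{3/2}(EN^4)^{-1/2}\ge\sqrt s/2 .$$
Substituting in (2.5) and using $J\ge k/5$, we find
$$EH^2(f_{\hat G_n},f_{G_0})\ge\frac{Jd}5\ge\frac1{10}\sqrt{\frac{J\eta}n}\ge\frac1{32}\sqrt{\frac{\delta k}n}.$$
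This proves (ii).

(iii) Write $p_g=(1-g)p+gq$ and $v=(1-\lambda)/\lambda$. Then $\sigma^2=v/n\le1$. The function $\Omega$ is nondecreasing, $\Omega(\varepsilon)/\varepsilon^2$ is nonincreasing, and $\Omega(\varepsilon)\le\varepsilon+\varepsilon^2$. With $\mu=(p+q)/2$ and $s=(q-p)/(p+q)$, we have
$$p_g=\mu\{1+(2g-1)s\},\qquad\int s\mu=\int s^3\mu=0,\qquad\int s^2\mu=\lambda .$$
The third moment vanishes by the mirror symmetry.

*Upper bound.* Take $h=0$ and $w=1/(p+q)$. The estimate $\hat g$ is the point of $[0,1]$ nearest to the unbiased statistic $\frac12+(2n\lambda)^{-1}\sum s(X_i)$. Computing the variance of this statistic, we see that $\Delta=\hat g-g$ satisfies
$$E\Delta^2\le\{g(1-g)+v/4\}/n .$$
By symmetry we may suppose $g\le1/2$. If $g=v=0$, then $\Delta=0$ with probability one.

Suppose $g\ge v$ and $g>0$. The Hellinger distance between the mixtures is at most that between the mixing distributions, so $H^2(p_{\hat g},p_g)\le\Delta^2/\{g(1-g)\}$. The risk is then at most $3/(2n)$.

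Suppose $g<v$. Then $E\Delta^2\le5\sigma^2/4$. Since $p_g+p_{\hat g}\ge(p+|\Delta|q)/2$,
$$H^2(p_{\hat g},p_g)\le\Delta^2\int\frac{(q-p)^2}{p_g+p_{\hat g}}\le2\Omega(|\Delta|)\le2\Omega(\sigma)\Big(1+\frac{\Delta^2}{\sigma^2}\Big).$$
The risk is then at most $5\Omega(\sigma)$.

*Lower bound.* Since $H^2(p,q)\ge\lambda\ge1/n$, there is a $g$ with $H^2(p_g,p)=1/n$. The corresponding product densities have affinity $(1-1/(2n))^n\ge1/2$, so the integral of their minimum is at least $1/8$. Every estimator has losses at $p$ and $p_g$ whose sum is at least $1/(2n)$. Hence $R_n\ge1/(32n)$.

If $nv<100$, then $\Omega(\sigma)\le2\sigma\le20/n$, and the lower bound follows. Suppose then that $nv\ge100$.

For any $(K,h,w)$, the estimate $\hat g$ is the point of $[0,1]$ nearest to an average $T=n^{-1}\sum\psi(X_i)$, for some real measurable $\psi$. No moment of $\psi$ will be assumed. Put
$$\varepsilon=\sigma/100,\qquad g_-=2\varepsilon,\qquad g_+=1-2\varepsilon .$$
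We claim that
$$P_g(|T-g|>\varepsilon)\ge1/100\qquad\text{for }g=g_-\text{ or }g=g_+ . \tag{2.6}$$

Suppose not, and let $t=1/(10n\varepsilon)\le1$. For $g=g_\pm$, put $\varphi(\xi)=E_ge^{i\xi(\psi(X_1)-g)}$. For $0\le\xi\le t$,
$$|\varphi(\xi)^n-1|=|E_ge^{i\xi n(T-g)}-1|\le\tfrac1{10}+\tfrac2{100}=0.12 .$$
As $\varphi$ is continuous and $\varphi(0)=1$, it follows that $\varphi(\xi)=\exp\{n^{-1}\operatorname{Log}\varphi(\xi)^n\}$, with the principal logarithm. Hence
$$|\varphi(t)-1|\le0.88^{-1/n}-1\le\frac1{7n}.$$

Thus, under both $g_-$ and $g_+$, the complex variable $\zeta=e^{it\psi(X_1)}$ has variance $1-|\varphi(t)|^2\le2/(7n)$. Moreover its two means differ by
$$M=|E_{g_+}\zeta-E_{g_-}\zeta|\ge|e^{itg_+}-e^{itg_-}|-\frac2{7n}\ge\frac t3-\frac t{35}\ge\frac t4 .$$
Here we used $0.96\le g_+-g_-\le1$, $t\le1$ and $\varepsilon\le1/100$.

Now $p_{g_+}+p_{g_-}=2\mu$ and $p_{g_+}-p_{g_-}=2(1-4\varepsilon)s\mu$. By the Schwarz inequality,
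$$M^2\le4\lambda\operatorname{Var}_\mu\zeta\le4\lambda\Big(\frac2{7n}+\frac{M^2}4\Big).$$
That is, $vM^2\le8/(7n)$. But $vM^2\ge vt^2/16=25/(4n)$. This contradiction proves (2.6).

By the mirror symmetry it is enough to treat the case $g=g_-$. Since $[g-\varepsilon,g+\varepsilon]\subset(0,1)$, the event in (2.6) implies $|\hat g-g|>\varepsilon$. The loss is convex in $\hat g$ and vanishes at $g$. On this event it is therefore at least
$$\min_\pm H^2(p_{g\pm\varepsilon},p_g)\ge\frac{\varepsilon^2}4\int\frac{(q-p)^2}{p+3\varepsilon q}\ge\frac{\Omega(\varepsilon)}{12}\ge\frac{\Omega(\sigma)}{12\cdot10^4}.$$
This proves (iii).

(iv) We have $n_1\ge k$, and by induction $\delta_{t-1}\ge k/n_t$ for each $t$. Hence (i) applies at every stage, and $G^{(t)}$ has risk at most $\delta_t$.

Put $n_0=n_1/2$ and $x_t=n_t\delta_t/(128k)$. Then (1.4) becomes $x_t=\sqrt{x_{t-1}}$, with
$$2^{-r-8}\,n/k\le x_0\le n/k .$$
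Since $n_r\ge n/4$, we obtain $\delta_r\le512(k/n)^{1-2^{-r}}$. For the stated choice of $r$, we have $2^r\le2\log_2(n/k)\le n/k$ and $(n/k)^{2^{-r}}\le2$. This gives the upper bounds.

The same recursion gives $\delta_{r-1}\ge\frac14(k/n)^{1-2^{1-r}}$. Take the components of (ii) for sample size $n_r$ and $\delta=\min(1,\delta_{r-1})$. At the last stage $B$ is then the whole simplex, so the last weight is nonrandom. By (ii), the maximal risk is at least $c\sqrt{\delta k/n_r}$. This gives the lower bound and proves (iv). ∎

The loss in (ii) is not due merely to the constraints $g_i\ge0$. Let $k$ be a multiple of 4 and allow linearly dependent components. Replace each triple by four cells $a,a',b,b'$ carrying the components $ab,ab',a'b,a'b'$, labelled so that $W_{a'}\le W_a$ and $W_{b'}\le W_b$. If only $\sum g_i=1$ is imposed, the normal equations give $z_a\le Y_a+z_{a'}^+$ and $z_b\le Y_b+z_{b'}^+$. The mass of the four cells equals both $2(z_a+z_{a'})$ and $2(z_b+z_{b'})$. Thus the analogue of (2.4) holds with $z_{a'}^++z_{b'}^+$ in place of $z_e$ on the right. The rest of the proof, with $J=k/4$, gives the same order of lower bound for the positive part of the fitted function.

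**3. Some results for location mixtures.** We apply part (iii) to $q(x)=p(x-\theta)$, $\theta>0$, where $p$ is uniform, normal or double exponential. Table 1 gives the order of $\sup_\theta R_n$ as $n\to\infty$, and a separation at which this order is attained. In all three families the minimax risk over all estimators is $O(1/n)$ uniformly in $\theta$, by [4] or by (iv).

**Table 1**

| density $p$ | order of $\sup_\theta R_n$ | attained at $\theta=$ |
|---|---|---|
| uniform on $[0,1]$ | $n^{-1/2}$ | $1/2$ |
| standard normal | $n^{-9/16}(\log n)^{-25/32}$ | $(\tfrac89\log n)^{1/2}$ |
| $\tfrac12\exp(-\lvert x\rvert)$ | $n^{-2/3}$ | $\tfrac23\log n$ |

If $n\lambda<1$, any two mixtures are at squared distance at most $H^2(p,q)\le2\lambda<2/n$. So we need only consider $n\lambda\ge1$.

For the uniform density, the values of $\lambda$ and $\Omega$ found in the proof of (ii) give
$$R_n\asymp\frac1n+\sqrt{\frac{\theta(1-\theta)}n},\qquad 1/n\le\theta\le1 .$$
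For $\theta>1$ we have $\sigma=0$. This gives the first row.

For the other two densities, put $\tau=\int\min(p,q)$. Then
$$\tau\le1-\lambda=2\int\frac{pq}{p+q}\le2\tau,\qquad\lambda\ge(1-\tau)^2 .$$
If $\theta\le1$, then $\lambda\ge c\theta^2$ and $\int(q-p)^2/p\le C\theta^2$, so that $\Omega(\sigma)\le C/n$. If $\theta\ge1$, then $\sigma^2\asymp\tau/n$, and
$$R_n\asymp\frac1n+Q,\qquad Q=\sigma\int q\min(1,\sigma q/p). \tag{3.1}$$
Indeed, the integrands of $\Omega(\sigma)$ and $Q$ are of the same order on $\{q>2p\}$, and the complement contributes at most $2\sigma^2$ to either.

For the double exponential density, $\tau=e^{-\theta/2}$. Also $q/p\le e^\theta$, with equality on a set of $q$-probability $1/2$. Hence
$$Q\asymp\min(\sigma,\sigma^2e^\theta)\asymp\min\big(e^{-\theta/4}n^{-1/2},\ e^{\theta/2}n^{-1}\big).$$
The last expression has its maximum $n^{-2/3}$ at $\theta=\frac23\log n$. This gives the third row.

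For the normal density and $\theta\ge1$, we have $\tau\asymp\theta^{-1}e^{-\theta^2/8}$. Under $q$, the variable $\log(q/p)$ is normal with mean $\theta^2/2$ and variance $\theta^2$. Put $\beta(y)=\min(e^{-y/8},e^{7y/8})$, and let $\xi$ be standard normal. Tilting $q$ by $(q/p)^{1/8}$ gives
$$Q=\sigma^{9/8}e^{9\theta^2/128}\,E\beta(\nu+\theta\xi)\asymp n^{-9/16}\theta^{-9/16}\,E\beta(\nu+\theta\xi),$$
where
$$\nu=\log\sigma+\tfrac58\theta^2=\tfrac9{16}\theta^2-\tfrac12\log n-\tfrac12\log\theta+O(1).$$
Since $\beta$ is integrable, $E\beta(\nu+\theta\xi)\le C/\theta$. Since $\beta\ge c$ on $[0,1]$, this expectation is at least $c/\theta$ when $|\nu|\le\theta$.

For $\theta^2\ge\frac14\log n$, it follows that $Q\le Cn^{-9/16}(\log n)^{-25/32}$. This order is attained at $\theta^2=\frac89\log n$, where $\nu=O(\log\theta)$. For $1\le\theta^2\le\frac14\log n$, we have $Q\le\sigma^2e^{\theta^2}\le Cn^{-3/4}$, which is of smaller order. This gives the second row. For each fixed $\theta$, the bound $Q\le\sigma^2e^{\theta^2}$ shows that $R_n=O(1/n)$, so in the normal model the loss is a failure of uniformity in $\theta$.

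We have not determined the worst-case order for three or more normal components. Also, the lower bound in (iv) concerns the procedure of Section 1, and no lower bound is claimed for arbitrary procedures with $r$ stages.
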